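# What β₁ and β₂ Cost in Adam: Tight Rates for Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online learning analyses recommend momentum factors for Adam by minimizing an upper bound on its regret. They leave open what a given pair $(\beta_1,\beta_2)$ costs in optimization, where the gradients respond to the iterates. We determine this cost up to absolute constants. For gradient scale $G$, initial gap $\Gamma$ and radius $\delta\le\Gamma/G$, the worst-case Goldstein stationarity error of Adam after $T$ steps, under the best learning rate schedule and clipping level, has order
$$\min\Big\{G,\ \frac{\Gamma}{(1-\beta_1)\delta T}+G\sqrt{1-\beta_1}+G\sqrt{1-\beta_2}\Big\}.$$
This holds for all $\beta_1,\beta_2\in(0,1)$ once $T$ exceeds the memory $1/(1-\beta_1)$ by a logarithmic factor. The lower bound uses exact gradients and applies to every learning rate schedule, with or without clipping. We also show that varying the momentum factors gives a polynomial advantage. Every constant $\beta_1$ loses a factor $T^{2/15}$ at some radius, whereas a restarted Adam with varying factors finds one point that attains the best rate at all radii at once.

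## 1 Introduction

We consider minimizing a Lipschitz function $F:\mathbb R^d\to\mathbb R$, neither convex nor smooth, from stochastic gradients $g_t$. Adam (Kingma and Ba, 2015) maintains the coordinate-wise sums
$$M_t=\beta_1M_{t-1}+g_t,\qquad V_t=\beta_2V_{t-1}+g_t^2,\qquad M_0=V_0=0.$$
Let $v_t=\sum_{s=0}^{t-1}\beta_2^s$ and $\hat V_t=V_t/v_t$. The iterates are $x_{t+1}=x_t+\Delta_t$, where $\Delta_1=0$ and
$$\Delta_t=-\alpha_t\,\mathrm{clip}_{\tau_t}\Big(M_{t-1}\big/\sqrt{\hat V_{t-1}}\Big),\qquad t\ge2. \tag{1}$$
Here $\mathrm{clip}_\tau$ truncates each coordinate to $[-\tau,\tau]$, and $0/0=0$. Taking $\tau_t=\infty$ gives the usual update, with the first bias correction absorbed into $\alpha_t$. As in the online-to-nonconvex framework of Cutkosky et al. (2023), $g_t$ is queried at $x_t+U_t\Delta_t$, where the $U_t$ are independent and uniform on $[0,1]$.

Ahn et al. (2024) identified this update with Follow-the-Regularized-Leader (FTRL) on discounted losses. Ahn and Cutkosky (2024) derived optimal convergence rates for $\beta_1=\sqrt{\beta_2}$. Nguyen (2025) extended the regret bounds to both sides of this curve and observed that they are smallest on it. He also showed that this comparison can fail against a non-oblivious adversary, asked for a description of the adversary that arises in optimization, and suggested that dynamic momentum factors may help.

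A regret bound alone cannot show that a pair $(\beta_1,\beta_2)$ is bad for optimization. For that, the gradients must come from a single objective with bounded gap and no stationary point near the trajectory. One must also rule out repairing the pair with a different learning rate schedule.

**Contributions.**

- Theorem 1 in Section 2 gives the worst-case rate of Adam as a function of $(\beta_1,\beta_2)$. Corollary 2 then describes all optimal pairs. The upper bound needs only second moments, and no relation between the two factors.
- Theorem 4 in Section 3, our main technical result, is the matching lower bound. It shows that too little memory in either moment leaves an error that no number of steps removes. It also shows that too much memory in the first moment slows Adam down in direct proportion.
- Theorem 7 in Section 4 shows that varying the factors yields a single point with the best rate at every radius, with no logarithmic loss. By Corollary 8, every constant $\beta_1$ is polynomially worse.

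**Notations.** The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide absolute constants, and logarithms are natural. We write
$$n_1=\frac1{1-\beta_1},\qquad n_2=\frac1{1-\beta_2},\qquad z_t=\sum_{s=0}^{t-1}\beta_1^s\le\min\{t,n_1\}.$$
Stationarity is in the sense of Goldstein (1977) and Zhang et al. (2020), in the $\ell_\infty/\ell_1$ geometry suited to coordinate-wise methods:
$$\|\nabla F(x)\|_\delta=\inf\big\{\|g\|_1:\ g\in\mathrm{conv}\{\nabla F(y):\|y-x\|_\infty\le\delta\}\big\}.$$

### 1.1 Related Works

**Online-to-nonconvex optimization.** Cutkosky et al. (2023) obtained the rate $(G^2\Gamma/(\delta T))^{1/3}$, with a matching Euclidean lower bound in a range of parameters. See also Kornowski (2026) on the oracle complexity. Bounds that apply to all algorithms cannot distinguish between momentum factors. For related stationarity measures, Xie et al. (2026) proved optimal rates for Adam variants on a wider set of pairs, assuming bounded stochastic gradients. Liu (2026) proved a $T^{-2/13}$ rate for unclipped Adam, and Pang (2026) treated heavy-tailed noise. To our knowledge, matching upper and lower rates for each pair $(\beta_1,\beta_2)$ are new, as is the guarantee of Theorem 7 for one point at all radii. Adaptation to unknown problem parameters (e.g., arXiv:2612.10233) is a separate question that we do not address.

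**Setting $\beta_1$ and $\beta_2$.** Reddi et al. (2018) and Heilman and Mohanty (2026) used periodic losses to show that projected Adam can have linear regret. Zhang et al. (2026) established regions of convergence and divergence for smooth finite sums. Orvieto and Gower (2025) found empirically that $\beta_1=\beta_2$ performs nearly optimally.

**Techniques.** Our upper bound adapts the analysis of scale-free FTRL (Orabona and Pál, 2015). Fitting an objective to a planned trajectory goes back to resisting oracles (Nemirovski and Yudin, 1983), and Daniilidis and Drusvyatskiy (2020) constructed Lipschitz functions with pathological subgradient dynamics. Section 4 draws on momentum restarts (Li and Lin, 2022) and on comparisons across scales in the spirit of Lepski (1991).

## 2 The Worst-Case Rate of Adam for All $\beta_1,\beta_2$

### 2.1 Setting and Main Result

A *problem* consists of a differentiable $F$ in any dimension, a point $x_1$ with $F(x_1)-\inf F\le\Gamma$, and a gradient oracle. The oracle uses fresh randomness at each query, is unbiased, and satisfies $\mathbb E[g_i^2]\le G_i^2$ at every point, where $\sum_iG_i\le G$. In particular, $\|\nabla F\|_1\le G$.

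A *schedule* consists of arbitrary numbers $\alpha_t>0$ and clipping levels $\tau_t\in(0,\infty]$, fixed in advance, such that
$$\tau_t\le\tau_{t+1}\le(1+2/t)\,\tau_t\qquad(t\ge2). \tag{2}$$
It may depend on $T,G,\Gamma,\delta,\beta_1,\beta_2$. Condition (2) allows no clipping, constant clipping, and $\tau_t\propto\sqrt{v_{t-1}}$. The last case contains the update $-\mathrm{clip}_D(\alpha M_{t-1}/\sqrt{V_{t-1}})$ of the FTRL analyses. Define
$$\mathrm{Err}(\beta_1,\beta_2)=\inf_{\text{schedules}}\ \sup_{\text{problems}}\ \mathbb E\min_{t\le T+1}\|\nabla F(x_t)\|_\delta .$$

**Theorem 1.** *For all $\beta_1,\beta_2\in(0,1)$, $0<\delta\le\Gamma/G$ and $T\ge4n_1\log(2n_1)$,*
$$\mathrm{Err}(\beta_1,\beta_2)\simeq\min\Big\{G,\ \frac{\Gamma}{(1-\beta_1)\delta T}+G\sqrt{1-\beta_1}+G\sqrt{1-\beta_2}\Big\}.$$
*The upper bound is attained by a randomly chosen iterate, with constant $\alpha_t$ and $\tau_t$.*

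Comparing the three terms with their optimal sum gives the tuning rule.

**Corollary 2.** *In the setting of Theorem 1, let $\omega=\Gamma/(G\delta T)\to0$. The best error has order $G\omega^{1/3}$. A choice of momentum factors attains this order if and only if*
$$1-\beta_1=\Theta(\omega^{2/3})\qquad\text{and}\qquad1-\beta_2=O(\omega^{2/3}).$$

**Remark.** Thus $\beta_1$ has to be tuned from both sides, while $\beta_2$ only has to be large enough. With $\beta_1$ tuned, the choices $\beta_2=\beta_1^2$, $\beta_2=\beta_1$ and $\beta_2$ arbitrarily close to $1$ all have the same worst-case rate. For a target error $\varepsilon\ll G$, both memories must be at least of order $G^2/\varepsilon^2$.

### 2.2 Proof of the Upper Bound

**Proof Sketch.** We use the conjugate of the FTRL regularizer as a potential. It shows that the total descent is at least $(1-\beta_1)\sum_t\|M_t\|_1$ times the step length, up to error terms. Clipping limits the error caused by a decrease of the denominator, so the FTRL learning rate need not be monotone.

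**Lemma 3.** *Consider one coordinate, with $\beta_1\ge1/2$. Let $a_0=0$, and let $a_t\ge0$ vanish only when $M_t=0$. Put $u_t=\mathrm{clip}_1(M_{t-1}/a_{t-1})$. There are numbers $\Phi_t\ge(|M_t|-a_t/2)_+$ such that*
$$\sum_{t=1}^Tg_tu_t\ge\Phi_T+\frac1{n_1}\sum_{t<T}\Phi_t-\sum_{t=1}^T\Big[\min\Big\{\frac{g_t^2}{a_{t-1}},2|g_t|\Big\}+\frac{(\beta_1a_{t-1}-a_t)_+}2\Big].$$

*Proof.* Let $\Phi(M,a)=\max_{|u|\le1}(Mu-au^2/2)$ and $\Phi_t=\Phi(M_t,a_t)$. The function $\Phi$ is positively homogeneous. For $a>0$, its derivative in $M$ is $\mathrm{clip}_1(M/a)$, which is bounded by $1$ and is $1/a$-Lipschitz. Hence
$$\Phi(M_t,\beta_1a_{t-1})\le\beta_1\Phi_{t-1}+g_tu_t+\min\{g_t^2/a_{t-1},\,2|g_t|\}.$$
This also holds when $a_{t-1}=0$, since the left side is then $|g_t|$. As $\Phi$ is nonincreasing and $\frac12$-Lipschitz in $a$, the number $\Phi_t$ exceeds the left side by at most $(\beta_1a_{t-1}-a_t)_+/2$. Summing over $t$ proves the claim. ∎

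*Proof of the upper bound in Theorem 1.* The error is always at most $G$, so assume $\beta_1\ge1/2$. Set
$$k=\lceil n_1\rceil,\qquad D=\delta/k,\qquad\tau_t=\tau=\sqrt{\min\{n_1,n_2\}},\qquad\alpha_t=D/\tau .$$
In each coordinate, $\Delta_t=-Du_t$ with $a_t=\tau\sqrt{\hat V_t}$.

Fix a coordinate $i$ and let $d_t=\sqrt{V_t}-\sqrt{\beta_2V_{t-1}}$. Then $g_t^2/\sqrt{V_t}\le2d_t$. If $g_t^2\le V_{t-1}$ then $V_t\le2V_{t-1}$, and otherwise $V_t\le2g_t^2$. These two cases give
$$\min\{g_t^2/a_{t-1},\,2|g_t|\}\le3\big(\sqrt{v_t}/\tau+2\big)d_t.$$
We have $\mathbb E\sqrt{V_t}\le G_i\sqrt{v_t}$, and $v_t$ is nondecreasing and at most $\min\{t,n_2\}$. Telescoping therefore gives
$$\mathbb E\sum_{t\le T}d_t\le G_i\Big(\sqrt T+\frac T{\sqrt{n_2}}\Big),\qquad\mathbb E\sum_{t\le T}\sqrt{v_t}\,d_t\le2G_iT. \tag{3}$$
Next, $\hat V_t\ge(1-1/v_t)\hat V_{t-1}$ and $1/v_t\le1/n_2+1/t$. Thus
$$\mathbb E\sum_{t\le T}(\beta_1a_{t-1}-a_t)_+\le\tau G_i\,(T/n_2+1+\log T).$$
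The assumption on $T$ implies $(1+\log T)/T\lesssim1/n_1$. So the error sum in Lemma 3 has expectation $O(G_iT/\tau)$, and the same is true of $n_1^{-1}\sum_ta_t$.

The random query point gives $\mathbb E[F(x_{t+1})-F(x_t)]=\mathbb E\langle g_t,\Delta_t\rangle$. Summing Lemma 3 over the coordinates, we obtain
$$\frac1{n_1}\sum_{t=1}^T\mathbb E\|M_t\|_1\lesssim\frac\Gamma D+\frac{GT}\tau. \tag{4}$$

For $t\ge k$, the vector $M_t-\beta_1^kM_{t-k}$ is a weighted sum of the last $k$ stochastic gradients. All of them were queried within distance $\delta$ of $x_{t+1}$. The weights add up to $z_k\ge n_1/2$, and the noise in this sum has expected $\ell_1$ norm at most $G\sqrt k$. Hence
$$\mathbb E\|\nabla F(x_{t+1})\|_\delta\le\frac2{n_1}\Big(\mathbb E\|M_t\|_1+\mathbb E\|M_{t-k}\|_1+G\sqrt k\Big).$$
Since $T\ge2k$, averaging over $t\in\{k,\dots,T\}$ and applying (4) gives $O(n_1\Gamma/(\delta T)+G/\tau)$. ∎

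## 3 The Rate Is Tight for Every Learning Rate Schedule

The following theorem implies the lower bound in Theorem 1.

**Theorem 4.** *Fix $\beta_1,\beta_2\in(0,1)$, $T\ge2$, $0<\delta\le\Gamma/G$ and any schedule. There is a problem with $F\in C^\infty$ and exact gradients on which, with probability at least $1/2$, every $x$ within $\ell_\infty$ distance $\delta$ of one of $x_1,\dots,x_{T+1}$ satisfies*
$$\|\nabla F(x)\|_\delta\gtrsim\frac G{\sqrt{n_1}}+\frac G{\sqrt{n_2}}+\min\Big\{G,\ \frac{\Gamma}{\delta\,\big(T/n_1+\log(2\min\{n_1,T\})\big)}\Big\}.$$

**Proof Sketch.** We first plan the gradients, which determines Adam's path, and then fit an objective to the plan. The plan must keep the total descent below $\Gamma$. It must also show a consistent slope $\gamma$ in some direction along every stretch of path of length about $\delta$.

Alternating gradients make Adam climb a little at every step. If $\beta_1$ is small, this cancels the descent along the slope. If $\beta_2$ is small, we force more climbing by adding momentum when the denominator is large and removing it when the denominator is small.

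If $\beta_1$ is large, we keep the slope orthogonal to Adam's update, so it causes no descent. Its direction turns slowly as long as the stored momentum is large. Descent is needed only to replenish this momentum, which decays by a constant factor once every $n_1$ steps, whatever the learning rates are.

### 3.1 Planning the Gradients

It suffices to obtain each of the three terms separately. Adam is invariant under positive scaling of $F$, so we may assume that $G$ equals the absolute constant $G_0\ge10^5$ from the proof of Lemma 6. Then $\Gamma\ge10^5\delta$. Fix $\gamma\in(0,1/320]$ and an integer $m\ge\max\{n_1,4/\gamma\}$. Write $c_t=\mathrm{clip}_{\tau_t}$ and $\theta_t=\min\{1,\tau_t\}$. We start from $x_1=0$ and use three kinds of coordinates.

- The *clock* is one coordinate with constant gradient $-1/m$. It advances by $s_t=\alpha_tc_t(z_{t-1})>0$ at step $t\ge2$, and $s_1=0$.
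- The *brake* consists of $10^5m$ coordinates. Each receives the gradient sequence $\frac1m\big(\frac1{1+\beta_1},-1,1,-1,\dots\big)$.
- There are at most five *groups*, each with $m$ coordinates.

A *plan* specifies an amplitude $\sigma_t^j\in[\frac14,1]$ and a mean $\mu_t^j\in[-\sigma_t^j,\sigma_t^j]$ for each group $j$ and step $t$. Every coordinate of the group receives the gradient $\pm\sigma_t^j/m$. The number of plus signs is chosen so that the sum $\tilde\mu_t^j$ of these entries is within $1/m$ of $\mu_t^j$. The plus signs go to the coordinates with the smallest $M_{t-1,i}$.

All coordinates of group $j$ share the value $r_t^j=m\sqrt{\hat V_{t,i}}\in[\frac14,1]$. Define
$$P_t^j=\beta_1P_{t-1}^j+\mu_t^j,\quad P_0^j=0,\qquad Q_t=\sum_j\mu_t^j\,c_t\big(P_{t-1}^j/r_{t-1}^j\big).$$
The next lemma says that a group acts like one coordinate whose first and second moments can be controlled separately.

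**Lemma 5.** *On the planned gradients, for every $t\ge2$,*
$$\|\Delta_t\|_\infty\le4s_t\qquad\text{and}\qquad-\langle g_t,\Delta_t\rangle\le\alpha_t\,(Q_t-40000\,\theta_t).$$

*Proof.* All gradient entries have magnitude in $[\frac1{4m},\frac1m]$. Hence $|M_{t-1,i}|/\sqrt{\hat V_{t-1,i}}\le4z_{t-1}$, which gives the first claim.

For the second claim, we bound the contributions to $-\langle g_t,\Delta_t\rangle/\alpha_t$. The clock contributes $c_t(z_{t-1})/m\le\theta_t$. A brake coordinate has $mM_{t-1,i}=\pm1/(1+\beta_1)$, with sign opposite to that of $g_{t,i}$. So the brake contributes at most $-10^5\theta_t/2$.

Within a group, the numbers $mM_{t,i}$ differ by at most $2$. Indeed, by induction, a difference in $[0,2]$ is multiplied by $\beta_1$ and then changed by $0$ or $-2\sigma_t^j$. Their average is within $n_1/m\le1$ of $P_t^j$, so $|mM_{t,i}-P_t^j|\le3$. The gradients and the momenta are oppositely ordered. By Chebyshev's sum inequality, group $j$ contributes at most
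$$\tilde\mu_t^j\cdot\frac1m\sum_ic_t\Big(\frac{mM_{t-1,i}}{r_{t-1}^j}\Big)\le\mu_t^j\,c_t\Big(\frac{P_{t-1}^j}{r_{t-1}^j}\Big)+\min\{12,2\tau_t\}+\frac{\min\{4n_1,\tau_t\}}m .$$
The last two terms add up to at most $16\theta_t$. Summing all contributions completes the proof. ∎

### 3.2 From a Plan to an Objective

Split the steps $1,\dots,T$ into consecutive *links*. A link ends as soon as the sum of its $s_t$ reaches $40\delta$, or at step $T$. The links do not depend on the plan. The steps of a link other than its last have total length less than $40\delta$.

**Lemma 6.** *Suppose that a plan has the following two properties.*

1. $\sum_{t=2}^T\alpha_t(Q_t-40000\,\theta_t)_+\le\Gamma/2$.
2. *On any two consecutive links (or on the only link), some group $j$ has $\mu_t^j$ of constant sign and magnitude at least $\gamma/2$.*

*Then the conclusion of Theorem 4 holds with the lower bound $\gamma/4$.*

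*Proof.* Write $x=(w,y)$, where $w$ is the clock, and let $S_t=s_1+\dots+s_t$. By Lemma 5, the planned path is the graph $y=\varphi(w)$ of a piecewise linear map on $[0,S_T]$ that is $4$-Lipschitz in $\ell_\infty$. Extend $\varphi$ to be constant on either side. Let $t(w)=t$ on $(S_{t-1},S_t]$ for $t\ge2$, with $t(w)=1$ for $w\le0$ and $t(w)=T$ for $w>S_T$.

Let $f$ be the continuous function that equals $-w/m$ for $w\le0$, is linear with increment $\langle g_t,\Delta_t\rangle$ on each $[S_{t-1},S_t]$, and is constant afterwards. Property 1 and Lemma 5 give $f\ge-\Gamma/2$.

For a vector $\zeta$ of $y$-coordinates, let $\bar\zeta^j$ be its average over group $j$. Decompose the $y$-part of $g_t$ as
$$\langle g_t^y,\zeta\rangle=\sum_j\tilde\mu_t^j\bar\zeta^j+\langle h_t,\zeta\rangle,$$
where $h_t$ sums to zero on each group. Put $\zeta=y-\varphi(w)$ and $\varrho(w)=\min\{\delta,\min_t|w-S_t|\}$, and define
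$$F_0(w,y)=f(w)+\sum_j\int_0^{\mathrm{clip}_{16\delta}(\bar\zeta^j)}\tilde\mu^j_{t(w+r)}\,dr+\mathrm{clip}_{\varrho(w)}\big(\langle h_{t(w)},\zeta\rangle\big).$$

*Lipschitz constants and gap.* The function $F_0$ is continuous, because $\varrho$ vanishes wherever $t(w)$ jumps. It is $3/m$-Lipschitz in each of the $O(m)$ coordinates of $y$. It is $O(1)$-Lipschitz in $w$, because $\varphi$ is $4$-Lipschitz, $\|g_t\|_1+\|h_t\|_1=O(1)$, and each integral is a difference of two values of a $1$-Lipschitz antiderivative. So the coordinate-wise Lipschitz constants add up to at most an absolute constant $G_0$. Moreover, $F_0(0)=0$ and $F_0\ge-\Gamma/2-81\delta$.

*Gradients on the path.* In a neighborhood of the open segment from $x_t$ to $x_{t+1}$, for $t\ge2$, we have $F_0=f(w)+\langle g_t^y,y-\varphi(w)\rangle$. This is affine with gradient $g_t$. The same holds with $g_1$ near the ray $\{w<0,\ y=0\}$.

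Let $F(x)$ be the average of $F_0$ under a smooth density supported within distance $\eta^2$ of $x-(\eta,0)$. For small $\eta$, this function is $C^\infty$, has the same Lipschitz bounds, has gap at most $\Gamma$, and satisfies $\nabla F(x_1)=g_1$. By compactness, for small $\eta$ it also satisfies $\nabla F(x_t+U\Delta_t)=g_t$ for all $t\le T$ and all $U\in[\frac1{4T},1-\frac1{4T}]$. With probability at least $1/2$ all the $U_t$ lie in this interval, and then Adam follows the planned path.

*No nearby stationary point.* Let $(w,y)$ be within $3\delta$ of an iterate whose clock value is $w^\circ$. Then $\|\zeta\|_\infty\le15\delta$. Let $\mathbf 1_j$ be the indicator vector of group $j$. Almost everywhere in this region, the derivative of $F_0$ along $\mathbf 1_j$ is $\tilde\mu^j_{t(w+\bar\zeta^j)}$, and $|w+\bar\zeta^j-w^\circ|\le18\delta$.

An interval of length $36\delta$ meets at most two consecutive links. By property 2, there are a group $j$ and a fixed sign such that $\pm\langle\nabla F,\mathbf 1_j\rangle\ge\gamma/2-1/m\ge\gamma/4$ everywhere within $2\delta$ of the iterate. Every convex combination of these gradients has $\ell_1$ norm at least $\gamma/4$. ∎

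### 3.3 The Cost of a Small $\beta_1$

Take $\gamma=\min\{1/320,n_1^{-1/2}\}$ and a single group with $\sigma_t=1$ and $\mu_t=\gamma$. Then
$$Q_t=\gamma\min\{\gamma z_{t-1},\tau_t\}\le\theta_t.$$
Lemma 6 gives the first term of Theorem 4.

### 3.4 The Cost of a Small $\beta_2$

Take $\gamma=\min\{1/320,n_2^{-1/2}\}$. Keep the group from Section 3.3, which ensures property 2. It contributes $\gamma b_t$ to $Q_t$, where
$$b_t=\min\{\gamma z_{t-1},\tau_t\},\qquad b_1=0,\qquad\tau_{T+1}:=\tau_T.$$
By (2), $b_t$ is nondecreasing. Also $b_{t+1}-b_t\le2\gamma$: if $b_t=\gamma z_{t-1}$ the increment is at most $\gamma$, and if $b_t=\tau_t\le\gamma t$ it is at most $2\tau_t/t$. Set
$$L=\lceil2n_2\rceil,\qquad\nu_t=\frac{b_{t+1}-\beta_1b_t}2\in\Big[0,\frac{3\gamma}2\Big],\qquad\lambda_t=\min\Big\{\frac{b_t}{20L},\frac18\Big\}.$$

Add two pairs of groups. In each pair, one group is *high*, with amplitude $1$, and the other is *low*, with amplitude $1/4$. Cut time into blocks of $L$ steps. The pairs take turns being *active* for one block, and a pair swaps its amplitudes after each of its active blocks. In the active pair, the high group has mean $\nu_t+\lambda_t$ and the low group has mean $\nu_t-\lambda_t$. Both inactive groups have mean $\nu_t$. All these means lie in $[-\frac14,\frac14]$.

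Each of the four groups satisfies
$$P_{t-1}=\frac{b_t}2+\sum_{s<t}\chi_s\,\beta_1^{t-1-s}\lambda_s,\qquad\chi_s\in\{0,\pm1\}.$$
The signs alternate between active blocks, so the sum of $\chi_s$ over any interval is at most $L$ in absolute value. The weights $\beta_1^{t-1-s}\lambda_s$ are nondecreasing in $s$. Abel summation gives
$$|P_{t-1}-b_t/2|\le L\lambda_{t-1}\le b_t/20.$$

An active pair has kept its amplitudes for at least $L$ steps, or since the start. Older steps have relative weight at most $\beta_2^L\le e^{-2}$ in $\hat V_{t-1}$. So $r_{t-1}\ge0.9$ in its high group and $r_{t-1}\le0.45$ in its low group. Consequently, $c_t(P_{t-1}/r_{t-1})$ is at most $5b_t/8$ in the active high group and at least $b_t$ in the active low group. It is at most $2.2\,b_t$ in all four groups. Therefore
$$Q_t\le\gamma b_t+4\cdot\frac{3\gamma}2\cdot2.2\,b_t-\frac38\lambda_tb_t\le\Big(15\gamma-\frac38\lambda_t\Big)b_t .$$

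If $\lambda_t\ge40\gamma$, then $Q_t\le0$. Otherwise $b_t<800\gamma L$, so $Q_t\le12000\gamma^2L\le36000$, and also $Q_t\le15\gamma\tau_t\le\tau_t$. In both cases $Q_t\le36000\,\theta_t$. Lemma 6 gives the second term of Theorem 4.

### 3.5 The Cost of a Large $\beta_1$

If $n_1<2$, Section 3.3 already gives an error of order $G$. So assume $n_1\ge2$. We use five groups, all with amplitude $1$, and choose $\gamma$ at the end.

**The plan.** The first two groups form a *rotor*, with means $\mu_t\in\mathbb R^2$ and momentum $P_t\in\mathbb R^2$. Process the links in order. A link with $k$ steps is *fast* if $\|P\|_\infty\ge20\gamma k$ just before it starts, and *slow* otherwise.

- In a fast link, let $\tau_t'=\max\{\tau_t,1\}$ and $u_t=\mathrm{clip}_{\tau_t'}(P_{t-1})$, and take $\mu_t=\gamma\,(-u_{t,2},u_{t,1})/\|u_t\|_\infty$.
- In a slow link, take $\mu_t=\gamma\,\mathrm{sign}(P_{t-1})$ for the first $\lceil k/2\rceil$ steps, with $\mathrm{sign}(0)=1$. Take $\mu_t=0$ afterwards.

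We have $\|P_t\|_\infty\le\gamma z_t\le\gamma n_1$, so each step changes $P$ by at most $2\gamma$. A fast link therefore changes $P$ by at most a tenth of its initial norm. In particular, $u_t\ne0$ there.

Call a link *marked* if it is slow or adjacent to a slow link. The other three groups have mean $0$ on unmarked links. On a marked link they all have mean $\gamma$, except that at its last step one group with the largest $P_{t-1}^j$ has mean $-2\gamma$.

**Property 2.** If one of two consecutive links is slow, then both are marked. Their two last steps affect at most two of the three groups, so one group has mean $\gamma$ throughout. The same holds when there is only one link, since the first link is slow.

If both links are fast, let $R=\|P\|_\infty$ at the start of the first. Over the two links, $P$ moves by at most $0.21R$. The initially larger coordinate of $P$ keeps its sign and stays at least half as large as the other in magnitude. Clipping preserves both facts. Hence the other coordinate of $\mu_t$ has constant sign and magnitude at least $\gamma/2$.

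**The number of slow links.** Let $N$ be this number. The Huber function $H_\tau(p)=\int_0^{|p|}\min\{r,\tau\}\,dr$ is convex, has derivative $\mathrm{clip}_\tau(p)$, and is nondecreasing in $\tau$. It satisfies $H_\tau(\lambda p)\ge\min\{\lambda,\lambda^2\}H_\tau(p)$ for $\lambda\ge0$. Extend it to $\mathbb R^2$ by summing over the coordinates, and put $E_t=H_{\tau_t'}(P_t)$, with $\tau_1':=\tau_2'$.

In a fast link, $\mu_t$ is orthogonal to $u_t=\nabla H_{\tau_t'}(P_{t-1})$. By convexity and (2),
$$E_t\ge\beta_1^2H_{\tau_t'}(P_{t-1}+\mu_t/\beta_1)\ge\beta_1^2H_{\tau_t'}(P_{t-1})\ge\beta_1^2E_{t-1}.$$
A slow link with $k$ steps takes each coordinate of $P$ from a magnitude $p<20\gamma k$ to at least
$$\beta_1^k(p+\gamma k/2)\ge\tfrac{41}{40}\beta_1^k\,p .$$
So it multiplies $E$ by at least $\frac{41}{40}\beta_1^{2k}$. The first link, with $k_1$ steps, ends with $E\ge\beta_1^{2k_1}\gamma^2$. Altogether,
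$$\big(\tfrac{41}{40}\big)^{N-1}\beta_1^{2T}\gamma^2\le E_T\le\gamma^2\min\{n_1,T\}^2.$$
Since $\log(1/\beta_1)\le2/n_1$, it follows that
$$N\lesssim T/n_1+\log(2\min\{n_1,T\}). \tag{5}$$

**Property 1.** In a fast link, the rotor contributes $0$ to $Q_t$ if $\tau_t\ge1$, and at most $2\gamma\tau_t\le\theta_t$ otherwise. At the last step of a slow link, the rotor has $\mu_t=0$ unless $k=1$. In that case $\|P_{t-1}\|_\infty<20\gamma<1$, and its contribution is again at most $\theta_t$. At the last step of a marked link, the other three groups together contribute at most $0$, because $c_t$ is nondecreasing.

Thus $Q_t\le\theta_t$ except at the non-final steps of marked links. At those steps, $|P_{t-1}^j|\le z_{t-1}$ gives $\alpha_tQ_t\le5\gamma s_t$. There are at most $3N$ marked links, so the sum in property 1 is at most $3N\cdot5\gamma\cdot40\delta$. By (5), this is at most $\Gamma/2$ for
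$$\gamma=\min\Big\{\frac1{320},\ \frac{c\,\Gamma}{\delta\,\big(T/n_1+\log(2\min\{n_1,T\})\big)}\Big\},$$
where $c$ is a small absolute constant. Lemma 6 gives the third term. This completes the proofs of Theorems 4 and 1. ∎

**Remark.** The two terms that involve $\beta_1$ persist if a constant stabilizer is added to the denominator in (1). In Sections 3.3 and 3.5, every coordinate outside the brake has $\sqrt{\hat V}=1/m$. The stabilizer multiplies all their ratios by one constant, which can be absorbed into the schedule. After this change, the brake's ratio still has magnitude in $[\frac12,1]$, which is all that Lemma 5 needs.

## 4 When Is a Constant $\beta_1$ Not Optimal? Stationarity at All Radii

By Corollary 2, the right $\beta_1$ depends on the radius $\delta$, and a nonsmooth objective has no preferred radius. We now show that varying the momentum factors removes the need to choose one.

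**Theorem 7.** *Given $G$, $\Gamma$ and $T$, the algorithm below makes at most $T$ queries. On every problem, with probability at least $0.9$, its output $x$ satisfies*
$$\|\nabla F(x)\|_\delta\lesssim\Big(\frac{G^2\Gamma}{\delta T}\Big)^{1/3}+\frac G{\sqrt T}\qquad\text{for all }\delta>0\text{ simultaneously.} \tag{6}$$

No constant $\beta_1$ matches this guarantee, even if everything else is retuned for each radius.

**Corollary 8.** *For every $T\ge2$ and $\beta_1\in(0,1)$, there is a radius $\delta$ at which, for every $\beta_2$, $\mathrm{Err}(\beta_1,\beta_2)$ exceeds the right side of (6) by a factor $\Omega(T^{2/15})$.*

*Proof.* If $n_1\le T^{2/5}$, take $\delta=\Gamma/G$. Theorem 4 gives $\Omega(GT^{-1/5})$, while (6) is $O(GT^{-1/3})$. Otherwise take $\delta=\Gamma/(GT^{3/5})$. Theorem 4 gives $\Omega(G)$, while (6) is $O(GT^{-2/15})$. ∎

**Setup.** Let $h=2^{14}$ and $N_j=4^{j+1}$. Take the largest $J\ge0$ with $1740\,hN_J\le T$. If there is none, then $T=O(1)$ and $x_1$ satisfies (6). Put
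$$\rho=\Gamma/N_J,\qquad D_j=\rho\sqrt{N_j}/G,\qquad q_i=\frac34-\frac1{i+2}.$$
A *level-$j$ block* from $x$ is a fresh run of $N_j$ Adam steps with $\beta_1=\beta_2=1-1/N_j$ and $\Delta_t=-D_j\,\mathrm{clip}_1(M_{t-1}/\sqrt{V_{t-1}})$. The block *signals* if $\|M_{N_j}\|_1>224\,G\sqrt{N_j}$. Let $\pi_j(x)$ be the probability of a signal.

**Algorithm.** Start from $x=x_1$ and repeat the following *sweep*. For stages $k=0,\dots,J$:

1. For each $j\le k$, run $h2^{k-j}$ independent level-$j$ blocks from $x$. Let $f_{k,j}$ be the fraction that signal.
2. If $f_{k,j}>q_{k-j}$ for some $j<k$, *abort* the sweep and keep $x$.
3. Otherwise, if $f_{k,k}>q_0$, *move* $x$ to the endpoint of one more level-$k$ block and end the sweep.

If a sweep passes all stages, *stop* and output $x$. If the budget runs out first, output the current point.

The repeated tests at low levels prevent a point from passing by luck. The increasing thresholds make aborts rare, whatever the signal probabilities are.

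*Proof of Theorem 7.* We analyze the algorithm without the budget limit.

*One block.* Apply Lemma 3 with $a_t=\sqrt{V_t}$. The term $(\beta_1a_{t-1}-a_t)_+$ vanishes, and the minimum is at most $6d_t$. By (3), a level-$j$ block decreases $F$ in expectation by at least
$$D_j\big(\mathbb E\|M_{N_j}\|_1-13G\sqrt{N_j}\big)\ge\rho N_j\,\big(224\,\pi_j(x)-13\big). \tag{7}$$
The noise in $M_{N_j}$ has $\ell_1$ norm at most $10G\sqrt{N_j}$ with probability at least $0.9$. If $\pi_j(x)\le7/8$, some outcome has this property and gives no signal. The weights in $M_{N_j}$ add up to at least $N_j/2$. Hence, with $\delta_j=N_jD_j$,
$$\pi_j(x)\le7/8\quad\Longrightarrow\quad\|\nabla F(x)\|_{\delta_j}\le468\,G/\sqrt{N_j}. \tag{8}$$

*One sweep.* Condition on the starting point $x$. Let $p_k$ be the probability of reaching stage $k$, and let $\Lambda=N_k$ for the last stage $k$ reached. The sweep makes at most $3h\Lambda$ queries, and $\sum_kp_kN_k\le\frac43\mathbb E\Lambda$.

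We may draw all the $f_{k,j}$ independently in advance. An abort at stage $k$ requires reaching stage $k-1$ and then having, for some $j<k$ and $i=k-j$,
$$f_{k,j}-f_{k-1,j}>q_i-q_{i-1}=\frac1{(i+1)(i+2)}.$$
This difference has mean zero and variance at most $3/(4h2^i)$. It is independent of the event of reaching stage $k-1$. Since $\sum_{i\ge1}(i+1)^2(i+2)^22^{-i}=412$, Chebyshev's inequality bounds the probability of an abort at stage $k$ by $309\,p_{k-1}/h$.

Call a move at stage $k$ *good* if $\pi_k(x)\ge1/8$. A move at stage $k$ that is not good has probability at most $16p_k/h$. Aborts and such moves together contribute at most $\frac43\cdot\frac{4\cdot309+16}h\,\mathbb E\Lambda\le\frac12\mathbb E\Lambda$ to $\mathbb E\Lambda$. By (7), the expected decrease of $F$ in the sweep is at least
$$\rho\big(28\,\mathbb E[\Lambda;\text{good move}]-13\,\mathbb E\Lambda\big)\ge\rho\big(\mathbb E\Lambda-28N_J\Pr[\text{stop}]\big).$$

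*All sweeps.* The total decrease is at most $\Gamma$, and the algorithm stops at most once. Summing over finitely many sweeps and applying monotone convergence gives
$$\mathbb E\sum_{\text{sweeps}}\Lambda\le\Gamma/\rho+28N_J=29N_J.$$
So the expected number of queries is at most $87hN_J\le T/20$, and the algorithm stops within the budget with probability at least $0.95$.

The expected number of sweeps that reach stage $J$ is at most $29$. If $\pi_j(x)>7/8$ for some $j$, such a sweep stops with conditional probability at most $16/h$. Since $29\cdot16/h<0.03$, with probability at least $0.9$ the output satisfies the conclusion of (8) for all $j$.

Finally, $\delta_{j+1}=8\delta_j$ and $N_J\simeq T$, so $G/\sqrt{N_j}\simeq(G^2\Gamma/(\delta_jT))^{1/3}$. This gives (6) for $\delta_0\le\delta\le\delta_J$. For $\delta>\delta_J$, level $J$ gives $O(G/\sqrt T)$. For $\delta<\delta_0$, the right side of (6) is $\Omega(G)$. ∎

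## 5 Conclusion and Future Works

We determined the worst-case rate of Adam in nonsmooth nonconvex optimization for every pair of momentum factors. To reach error $\varepsilon$ at the best rate, $1-\beta_1$ must have order $\varepsilon^2/G^2$ and $1-\beta_2$ must be at most of that order. No learning rate schedule fixed in advance compensates for another choice. When several radii matter, restarting with varying factors is polynomially better than any constant choice.

Our upper bound uses clipping. The lower bound also holds for unclipped Adam, but need not be tight for it. The constants are large, so the results describe how the factors should scale and do not give numerical defaults. It would be interesting to know whether the linear cost of a large $\beta_1$ persists when the learning rates are chosen from the observed gradients, and whether (6) can be attained along one trajectory without restarts.
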